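# The Complexity of the Rational Man: Deciding Whether Stable Extensions Can Be Chosen Reference Independently Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kampik and Nieves asked under which conditions decisions based on abstract argumentation can be economically rational. Their criterion is *reference independence*: arguments that are not chosen must not affect the choice. We study this question for an agent that must commit to one conflict-free set in every subframework of a given finite framework, and must follow Dung's semantics on the acyclic ones. Such an agent can always be reference independent if the framework has no odd cycle. In general, deciding whether it can be is NEXP-complete, although the framework is given explicitly. Hardness persists for frameworks that have bounded pathwidth, become bipartite when a bounded number of arguments is deleted, and have a stable extension in every subframework. Three consequences need no complexity assumption. No condition in NP or coNP characterizes the frameworks on which such an agent exists. Refuting its existence can require exponentially many subframeworks. A deterministic algorithm that acts as such an agent whenever possible needs exponential time for a single decision in the worst case. Finally, polynomial-size circuits always suffice for this task if and only if NEXP ⊆ P/poly.

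## 1 Introduction

An argumentation semantics in the sense of Dung [6] says which sets of arguments may be accepted. An agent that has to act must pick one of them. Kampik and Nieves [13] proposed to judge these choices by the standard of the *rational man* of microeconomic theory. They call a decision function *reference independent* if adding arguments leaves the decision unchanged whenever none of the new arguments is chosen. They showed that most established semantics fail even a weak form of this principle. They traced the failures to cycles, and proved the weak form, for many semantics, under expansions that create no cycle and add no argument reachable from one.

These results leave open when a rational man can exist at all. Suppose that an agent knows every argument that might be raised and every attack between them, but not which arguments will be on the table. It may use any policy, provided that its decisions are conflict-free and agree with Dung's semantics in the acyclic case. Can it be reference independent?

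Consider the arguments $a,b,c,d$ with the attacks
$$a\leftrightarrow b,\qquad a\to c\to b,\qquad b\to d\to a .$$
Every subframework has a stable extension. The whole framework has $\{c,d\}$. The only stable extension on $\{a,b,c\}$ is $\{a\}$, and the only one on $\{a,b,d\}$ is $\{b\}$. On $\{a,b\}$ there are two, and the other subframeworks are acyclic. We will see that the agent has to choose stable extensions. Withdrawing the unchosen argument $c$ from $\{a,b,c\}$ then commits it to $\{a\}$ on $\{a,b\}$. Withdrawing $d$ from $\{a,b,d\}$ commits it to $\{b\}$. So each situation has a solution, but the solutions cannot be made consistent.

One might hope to list all obstructions of this kind. We prove that they can encode arbitrary nondeterministic exponential-time computations. Call a framework *rationally resolvable* if an agent as described above can be reference independent on it. The contributions are the following.

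1. Every framework without odd cycles is rationally resolvable, and its decisions can be computed in polynomial time (Proposition 2).
2. The satisfying assignments of exponentially large periodic formulas can be represented by the rational decision functions of small frameworks (Theorem 1).
3. Rational resolvability is NEXP-complete, even under the three structural restrictions named in the abstract (Theorem 2). It therefore has no characterization by an efficiently recognizable family of forbidden subframeworks (Corollary 1).
4. For some $\delta>0$, no deterministic algorithm with running time $O(2^{\delta N})$ computes a rational decision function on all rationally resolvable frameworks, where $N$ is the number of arguments (Theorem 3). Polynomial-size circuits always suffice exactly if NEXP ⊆ P/poly (Theorem 4).
5. For some $\delta>0$, there are arbitrarily large frameworks that are not rationally resolvable, although reference independence can be achieved at any $2^{\delta N}$ prescribed subframeworks (Theorem 5).

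Section 2 gives the economic context and Section 3 the preliminaries. Section 4 defines rational decision functions, and Section 5 treats frameworks without odd cycles. Section 6 contains the central construction. Section 7 connects it to propositional formulas, and Section 8 derives the complexity results. Section 9 discusses related work and Section 10 concludes.

## 2 Economic Rationality and Computation

Reference independence is the analogue, for the choice of a subset, of Nash's independence of irrelevant alternatives [17]. In matching theory it is called irrelevance of rejected contracts [3]. An agent that maximizes a fixed linear order over sets of arguments satisfies it. We require only this consequence of maximization, and not the existence of such an order.

Simon [20] argued that limited computational resources keep real agents from being rational. In argumentation, one obvious obstacle is that extensions can be hard to compute. That obstacle is absent from the frameworks we construct: a stable extension of any of their subframeworks can be found in polynomial time. The whole cost lies in keeping different decisions consistent.

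## 3 Theoretical Background

**Definition 1 (Argumentation Frameworks and Stable Extensions [6]).** An *argumentation framework* is a pair $AF=(AR,Attacks)$, where $AR$ is finite and $Attacks\subseteq AR\times AR$. For $E\subseteq AR$, let $E^+$ be the set of arguments attacked by members of $E$. The set $E$ is *conflict-free* if $E\cap E^+=\emptyset$. The *subframework* $AF{\downarrow}_S$ is $(S,Attacks\cap(S\times S))$. We call $E$ *stable in* $S$ if it is a stable extension of $AF{\downarrow}_S$, that is, if $E=S\setminus E^+$.

An acyclic framework has exactly one stable extension, which is also its only grounded, complete and preferred extension [6]. If $E$ is stable in $S$ and $E\subseteq T\subseteq S$, then $E$ is stable in $T$.

Cycles are always directed. A framework is *bipartite* if $AR$ can be partitioned into two conflict-free sets. It is *kernel-perfect* if every subframework has a stable extension. It has *pathwidth* at most $C$ if there is a sequence of sets, each with at most $C+1$ arguments, such that both ends of every attack lie in a common set and every argument occurs in a nonempty interval of the sequence.

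**Definition 2 (Simple Frameworks).** A framework is *$C$-simple* if it is kernel-perfect, has pathwidth at most $C$, and becomes bipartite after the deletion of at most $C$ arguments.

A kernel-perfect framework has no self-attacking argument. On frameworks of bounded pathwidth, credulous and skeptical acceptance under stable and preferred semantics are decidable in linear time [7].

NEXP and EXP are nondeterministic and deterministic time $2^{n^{O(1)}}$, and P/poly is the class of languages with polynomial-size circuits. Reductions are polynomial-time many-one reductions. We use the deterministic and nondeterministic time hierarchy theorems. The latter gives NP ≠ NEXP. Frameworks are always given by explicit lists of arguments and attacks.

## 4 Rational Decision Functions on a Framework

If $T\subseteq S$, then $AF{\downarrow}_S$ is a *normal expansion* of $AF{\downarrow}_T$: it adds arguments and preserves the attack relation among the old ones. Reference independence below is thus the principle for decision functions of Kampik and Nieves [13], applied to the subframeworks of $AF$.

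**Definition 3 (Rational Decision Functions).** A *decision function* on $AF$ assigns a set $f(S)\subseteq S$ to each $S\subseteq AR$. It is *reference independent at* $S$ if
$$f(S)\subseteq T\subseteq S\quad\text{implies}\quad f(T)=f(S).$$
It is *rational* if the following hold for all $S\subseteq AR$:

1. $f(S)$ is conflict-free;
2. if $AF{\downarrow}_S$ is acyclic, then $f(S)$ is its stable extension;
3. $f$ is reference independent at $S$.

The framework is *rationally resolvable* if it has a rational decision function.

The definition prescribes no semantics for cyclic subframeworks. It nevertheless determines one.

**Proposition 1 (Rational Decisions Are Stable).** *Let $AF$ have no self-attacking argument. A decision function $f$ is rational if and only if, for every $S$, it is reference independent at $S$ and $f(S)$ is stable in $S$.*

*Proof.* Sufficiency is immediate. Let $f$ be rational, and suppose that some $a\in S\setminus f(S)$ is not attacked by $f(S)$. Put $T=f(S)\cup\{a\}$. All attacks within $T$ lead from $a$ to other arguments. So $AF{\downarrow}_T$ is acyclic and $a$ is unattacked in it, which gives $a\in f(T)$. But reference independence gives $f(T)=f(S)$, a contradiction. ∎

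Self-attacking arguments are never chosen, so reference independence makes the agent ignore them. Excluding them loses nothing.

By Proposition 1, a cycle of length three is not rationally resolvable. Hence no agent is rational on all frameworks. The introductory example shows that even kernel-perfectness is not sufficient.

## 5 Cycles and Rational Resolvability

Kampik and Nieves observed that even cycles make skeptical decisions reference dependent. This can be avoided by a suitable choice among the stable extensions. The proof follows the usual route to Richardson's theorem [19]. Selecting an extreme fixed point is a device familiar from stable matchings [8].

**Proposition 2 (Even Cycles Are Harmless).** *Every framework without odd cycles has a rational decision function $f$. It can be chosen so that $f(S)$ is computable from $AF$ and $S$ in polynomial time.*

*Proof.* We use Proposition 1.

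1. Let $AF$ be bipartite with parts $X,Y$. For $A\subseteq S\cap X$ put
$$B_S(A)=(S\cap Y)\setminus A^+,\qquad F_S(A)=(S\cap X)\setminus B_S(A)^+ .$$
The map $F_S$ is monotone, and the stable sets in $S$ are the sets $A\cup B_S(A)$ with $F_S(A)=A$. Let $f(S)$ be the one given by the least fixed point $A$.

   Suppose that $f(S)\subseteq T\subseteq S$. Then $f(S)$ is stable in $T$, so the least fixed point $A'$ of $F_T$ satisfies $A'\subseteq A$. We have $F_S(A')\subseteq A\subseteq T$ and $B_T(A')\subseteq B_S(A')$. Hence $F_S(A')\subseteq F_T(A')=A'$. Iterating $F_S$ from $\emptyset$ therefore never leaves $A'$, so $A\subseteq A'$. Thus $f(T)=f(S)$.

2. Let $AR$ be partitioned into $A_1,A_2$, with no attack from $A_2$ to $A_1$. Let $f_1,f_2$ be rational on the two parts. Put $E=f_1(S\cap A_1)$ and
$$f(S)=E\cup f_2\big((S\cap A_2)\setminus E^+\big).$$
This set is stable in $S$. If $f(S)\subseteq T\subseteq S$, then reference independence of $f_1$, and then of $f_2$, gives $f(T)=f(S)$.

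3. A strongly connected digraph without odd cycles is bipartite. Apply step 1 to each strongly connected component, and combine the components in topological order by step 2. All computations take polynomial time. ∎

## 6 Revealed Preferences and Ordering Systems

A choice between two stable extensions reveals a preference between them. We now construct frameworks in which the revealed preferences must solve a prescribed ordering problem on exponentially many items, and are subject to no other constraint.

### 6.1 Ordering Systems

Write $[n]=\{1,\dots,n\}$. We identify a word $\alpha\in\Sigma^n$ with the set $\{(s,\alpha_s):s\in[n]\}$.

**Definition 4 (Ordering System).** The *shape* of an ordering system consists of a finite alphabet $\Sigma$, a finite set of *types*, and a set of *links*. The types are partitioned into *blocks*, and each block is on the left side or the right side. A link is an ordered pair $(i,j)$ of types on opposite sides, and we say that $i$ *owns* it. We require:

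- **(O1)** Every type owns a link.
- **(O2)** If $(i,j)$ and $(j,k)$ are links, then $i$ and $k$ lie in different blocks.

A system of this shape and of *length* $n\ge1$ also specifies:

- for each type, a set of *nogoods*. A nogood is a subset of $[n]\times\Sigma$ with one or two elements, whose positions differ by at most one. All sets $\{(s,a),(s,b)\}$ with $a\ne b$ are nogoods;
- for each link $e$ and each $s\in[n]$, a relation $\rho_{e,s}\subseteq\Sigma\times\Sigma$.

An *item* is a pair $(i,\alpha)$, where $\alpha\in\Sigma^n$ contains no nogood of type $i$. A pair of items $((i,\alpha),(j,\beta))$ is a *requirement* if $e=(i,j)$ is a link and $(\alpha_s,\beta_s)\in\rho_{e,s}$ for all $s$.

Two distinct types are *adjacent* if they lie in the same block or on opposite sides. In (O2), the types $i$ and $k$ are therefore neither equal nor adjacent. In particular, the reverse of a link is not a link.

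**Definition 5 (Rankings and Solutions).** A *ranking* $\succ$ orients each pair of items of adjacent types in exactly one direction, and has no cycle of length three. It is a *solution* if $\kappa\succ\kappa'$ for every requirement $(\kappa,\kappa')$.

A ranking linearly orders every set of items whose types are distinct and pairwise adjacent. It may have longer cycles through non-adjacent types.

### 6.2 The Framework of an Ordering System

**Definition 6 (The Framework $AF_{\mathcal O}$).** Let $\mathcal O$ be an ordering system. For each type $i$, the framework $AF_{\mathcal O}$ has a *control* $t_i$ and a *trigger* $z_i$. For each link $e=(i,j)$ it has a *wire*, also called $e$ and owned by $i$. The wire has these *layers*:

- a *letter layer* $\{x_{e,s,a}:a\in\Sigma\}$ of level $s$, for each $s\in[n]$;
- a *test layer* $\{w_{e,G,g}:g\in G\}$ for each nogood $G$ of $j$, whose level is the largest position in $G$;
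- an *output layer* $\{y_e\}$ of level $n$.

Number the layers in order of level, with the output layer last. Their members are the *cells* of the wire. For each layer $h$, the wire also contains a *separator* $p_{e,h}$. The attacks are as follows.

- **(A1)** Controls of adjacent types attack each other, and $t_i$ attacks $z_i$.
- **(A2)** Let $e=(i,j)$. The separator $p_{e,h}$ attacks all cells of layer $h$, and these attack $p_{e,h+1}$ if it exists. Both $t_i$ and $z_i$ attack $p_{e,1}$. The output $y_e$ attacks $t_j$.
- **(A3)** If $l$ is neither equal nor adjacent to $j$, then $t_l$ attacks all cells of every wire $(i,j)$.
- **(A4)** Let $e=(i,j)$ and $e'=(j,k)$ be links. The cell $x_{e',s,b}$ attacks $x_{e,s,a}$ whenever $(a,b)\notin\rho_{e,s}$. It attacks $w_{e,G,(s,b)}$ whenever $(s,b)\in G$.

For $\mu\subseteq[n]\times\Sigma$, let $\mathrm{Cut}_e(\mu)$ be the set of cells of $e$ that are attacked under (A4) by the cells $x_{e',s,b}$ with $(s,b)\in\mu$. This set does not depend on which link $e'$ owned by $j$ is used, and it grows with $\mu$.

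Informally, accepting $t_i$ switches on the wires of $i$, whose letter cells then spell an item. If $t_j$ is accepted instead, the trigger $z_i$ can still switch on the wire $(i,j)$. The signal reaches $t_j$ and defeats it when the two items form a requirement. The agent must then choose $t_i$. In doing so it rejects $z_i$, so it must make the same choice when $z_i$ is absent.

Let $W$ be the set of all arguments other than controls.

**Proposition 3 (Structure).** *For a fixed shape, $AF_{\mathcal O}$ can be constructed in polynomial time and has $\Theta(n)$ arguments, bounded pathwidth and no self-attack. The subframework on $W$ is bipartite.*

*Proof.* Give each separator the level of the layer it attacks. Each level has boundedly many arguments. Attacks between arguments of wires join levels that differ by at most one. For each $s$, take the set of all controls, all triggers, and all arguments of levels $s$ and $s+1$. These sets witness bounded pathwidth.

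For the bipartition, put into one part the triggers and cells belonging to left types and the separators belonging to right types. Put the rest of $W$ into the other part. Every attack within $W$ crosses this partition. The remaining claims are clear. ∎

We need to know how a wire is evaluated. For any set $X$ of arguments, define a set $\mathrm{run}_e(X)$ of cells of $e$, layer by layer. A cell of layer $h$ belongs to it if the cell is in $X$ and

- $p_{e,h}\notin X$, or
- $h>1$ and $\mathrm{run}_e(X)$ contains a cell of layer $h-1$.

Each of the following facts follows by induction on the layers.

- **(R1)** Let $K\subseteq S$, and suppose that an argument of the wire $e$ that lies in $S$ belongs to $K$ exactly when $K$ does not attack it. Then the cells of $e$ in $K$ form the set $\mathrm{run}_e(S\setminus O)$, where $O$ is the set of arguments attacked by members of $K$ outside the wire.
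- **(R2)** If $\mathrm{run}_e(X)\subseteq X'$, and every separator of $e$ in $X'$ lies in $X$, then $\mathrm{run}_e(X)\subseteq\mathrm{run}_e(X')$.
- **(R3)** If $X'\subseteq X$, and every separator of $e$ in $X\setminus X'$ is attacked by $\mathrm{run}_e(X)$, then $\mathrm{run}_e(X')\subseteq\mathrm{run}_e(X)$.

### 6.3 From Decisions to Rankings

For an item $\kappa=(i,\alpha)$, let $B(\kappa)$ consist of $t_i$ and, for each wire $e$ owned by $i$, the cells $x_{e,s,\alpha_s}$ for $s\in[n]$, all test cells, and $y_e$. This set meets every layer of every wire owned by $i$. Let $E(\kappa)$ consist of $B(\kappa)$ and the separators of all wires not owned by $i$.

Let $\mathcal K$ be a nonempty set of items whose types are distinct and pairwise adjacent. Let $S(\mathcal K)$ consist of all separators and the members of the sets $B(\kappa)$ with $\kappa\in\mathcal K$.

**Proposition 4 (Rational Decisions Reveal a Solution).** *Let $f$ be a rational decision function on $AF_{\mathcal O}$. For items of adjacent types, put*
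$$\kappa\succ_f\kappa'\quad\text{iff}\quad f(S(\{\kappa,\kappa'\}))\text{ contains the control of the type of }\kappa .$$
*Then $\succ_f$ is a solution of $\mathcal O$.*

*Proof.* By Proposition 1, $f$ returns stable sets.

1. We claim that every stable set $E$ in $S(\mathcal K)$ equals $E(\kappa)$ for some $\kappa\in\mathcal K$. No trigger is present. So if $t_l\notin E$, the first separator of each wire owned by $l$ belongs to $E$. By induction, $E$ contains all separators and no cell of that wire.

   If $E$ contained no control, it would contain no output, and the controls in $S(\mathcal K)$ would not be attacked by $E$. This is impossible. As these controls attack each other, $E$ contains exactly one of them, say $t_i$. Let $\kappa\in\mathcal K$ have type $i$. No cell of a wire owned by $i$ is attacked by $E$ from outside its wire, and $t_i$ attacks the first separators of these wires. Now (R1) gives $E=E(\kappa)$.

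2. By step 1, $\succ_f$ orients each relevant pair in exactly one direction. Let $|\mathcal K|=3$ and $f(S(\mathcal K))=E(\kappa)$. For every other $\kappa'\in\mathcal K$,
$$E(\kappa)\subseteq S(\{\kappa,\kappa'\})\subseteq S(\mathcal K).$$
Reference independence gives $\kappa\succ_f\kappa'$. Hence there is no cycle of length three.

3. Let $\kappa=(i,\alpha)$ and $\kappa'=(j,\beta)$ form a requirement, with link $e=(i,j)$. Put $S=S(\{\kappa,\kappa'\})\cup\{z_i\}$ and $E=f(S)$.

   Suppose that $t_i\notin E$. Then $z_i\in E$, so $E$ attacks $p_{e,1}$. Every cell of $e$ that $E$ attacks from outside the wire lies in $\mathrm{Cut}_e(\beta)$. Each layer has a cell in $S\setminus\mathrm{Cut}_e(\beta)$. For letter layers this holds because $(\alpha_s,\beta_s)\in\rho_{e,s}$, for test layers because $\beta$ contains no nogood, and the output is never cut. By (R1), $y_e\in E$, and so $t_j\notin E$. But $(j,i)$ is not a link, so $t_j$ is the only attacker of $t_i$ in $S$. This contradicts stability.

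   Thus $t_i\in E$ and $z_i\notin E$. Reference independence gives $f(S\setminus\{z_i\})=E$, so $\kappa\succ_f\kappa'$. ∎

### 6.4 From Rankings to Decisions

The converse is the main difficulty. The agent must also decide in subframeworks with broken wires, with missing or surplus letters, and with arbitrary sets of controls. We must show that these create no further obstruction.

By Propositions 2 and 3, the subframework on $W$ has a rational decision function $f_W$ that is computable in polynomial time. For a conflict-free set $I\subseteq S$ of controls, put
$$K_I(S)=I\cup f_W\big((S\cap W)\setminus I^+\big).$$
Stability and reference independence of $f_W$ give
$$K_I(S)\cap W=(S\cap W)\setminus K_I(S)^+, \tag{1}$$
$$K_I(S)\subseteq T\subseteq S\ \Longrightarrow\ K_I(T)=K_I(S). \tag{2}$$
By (1), fact (R1) applies to $K_I(S)$ and every wire.

For each link $e$ and each type $j$, define
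$$\mathrm{own}_e(S)=\mathrm{run}_e(S\setminus\{p_{e,1}\}),$$
$$\mu_j(S)=\{(s,b): x_{e',s,b}\in\mathrm{own}_{e'}(S)\text{ for some link }e'\text{ owned by }j\}.$$
For $e=(i,j)$, let $X_e(S)$ be the set $S\setminus\mathrm{Cut}_e(\mu_j(S))$, with $p_{e,1}$ also removed if $z_i\in S$. Put
$$\mathrm{threat}_e(S)=\mathrm{run}_e(X_e(S)).$$
We say that $e$ *vetoes* $j$ in $S$ if $y_e\in\mathrm{threat}_e(S)$. A type is *free* in $S$ if its control is in $S$ and no link vetoes it.

**Proposition 5 (Behavior of Wires).** *Let $K=K_I(S)$ and $K\subseteq T\subseteq S$.*

*(a) The cells of any wire $e$ in $K$ lie in $\mathrm{own}_e(S)$.*

*(b) Let $I=\{t_j\}$. For each link $e'=(j,k)$, the cells of $e'$ in $K$ form $\mathrm{own}_{e'}(S)$. For each link $e=(i,j)$, the cells of $e$ in $K$ form $\mathrm{threat}_e(S)$.*

*(c) $\mu_j(T)\subseteq\mu_j(S)$ for every type $j$.*

*For (d) and (e), let $e=(i,j)$ be a link, and assume that $I=\emptyset$ or that $I=\{t_l\}$ with $l$ adjacent to $j$.*

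*(d) $\mathrm{threat}_e(S)\subseteq K$.*

*(e) If $e$ vetoes $j$ in $S$ but not in $T$, then $I=\{t_i\}$ and $\mathrm{threat}_e(S)$ meets every layer of $e$.*

*Proof.* (a) The only separator of $e$ that can be attacked from outside the wire is $p_{e,1}$. Apply (R1), and then (R2) with $X'=S\setminus\{p_{e,1}\}$.

(b) The control $t_j$ attacks $p_{e',1}$ and no cell of $e'$. By (O2) and (A3), it attacks all cells of all wires owned by $k$. So $p_{e',1}$ is the only argument of $e'$ that $K$ attacks from outside, and (R1) gives the first claim.

It follows that the cells of $e$ that $K$ attacks from outside form exactly $\mathrm{Cut}_e(\mu_j(S))$. Also $t_i\notin K$, so $K$ attacks $p_{e,1}$ exactly if $z_i\in S$. Now (R1) gives the second claim.

(c) Let $p_{e,h}\in S\setminus T$ with $h>1$. By (1), a cell of $e$ in $K$ attacks it. By (a), this cell lies in $\mathrm{own}_e(S)$. So (R3) gives $\mathrm{own}_e(T)\subseteq\mathrm{own}_e(S)$ for every wire $e$.

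(d) The set $I$ attacks no cell of $e$. By (a), every cell of $e$ that $K$ attacks from outside therefore lies in $\mathrm{Cut}_e(\mu_j(S))$. If $z_i\in S$, then $K$ contains $z_i$ or $t_i$, and so attacks $p_{e,1}$. Apply (R2) with $X=X_e(S)$ and with the set $X'=S\setminus O$ from (R1).

(e) By (d), $\mathrm{threat}_e(S)\subseteq T$. By (c), this set avoids $\mathrm{Cut}_e(\mu_j(T))$. Thus
$$\mathrm{threat}_e(S)\subseteq X_e(T). \tag{3}$$
As the veto disappears, (R2) shows that some separator of $e$ lies in $X_e(T)\setminus X_e(S)$. It can only be $p_{e,1}$, and then $z_i\in S\setminus T$. So $z_i\notin K$, and (1) gives $t_i\in I$.

Suppose that $\mathrm{threat}_e(S)$ misses a layer, and let $h$ be the last such layer. It is not the output layer. Since layer $h+1$ is met, $p_{e,h+1}\notin X_e(S)$. Hence this separator is absent from $S$ and from $T$. By (3), $X_e(T)$ meets all layers after $h$. So $y_e\in\mathrm{threat}_e(T)$, a contradiction. ∎

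Part (e) says that withdrawing rejected arguments can lift a veto in one way only: the chosen type's own trigger is withdrawn, and its whole wire took part in the veto.

Fix a ranking $\succ$. We extend it to all pairs $(i,\mu)$ with $\mu\subseteq[n]\times\Sigma$. Such a pair has

- *class 2* if $\mu$ contains a nogood of $i$;
- *class 1* if $\mu$ contains no such nogood and has a letter at every position, so that the pair is an item;
- *class 0* otherwise.

Between pairs of adjacent types, the higher class wins. Within class 1 we use the ranking, and within classes 0 and 2 we use a fixed linear order of the types. The extension has no cycle of length three. Passing to a subset never raises the class, and a proper subset of the word of an item has class 0. Therefore
$$(l,\lambda)\succ(j,\mu)\ \text{ and }\ \mu'\subseteq\mu\quad\Longrightarrow\quad(l,\lambda)\succ(j,\mu'). \tag{4}$$

**Definition 7 (The Decision Function of a Ranking).** Let $f_\succ(S)=K_I(S)$, where $I$ is given by the first applicable case.

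- **Case A:** $S$ contains the controls of two distinct non-adjacent types. Let $I$ be a largest conflict-free set of controls in $S$. Break ties by a fixed linear order on sets.
- **Case B:** Some type is free in $S$. Let $I=\{t_l\}$, where $l$ is the free type whose pair $(l,\mu_l(S))$ is highest.
- **Case C:** Otherwise, let $I=\emptyset$.

In Case B the free types are pairwise adjacent, so a highest pair exists.

**Proposition 6 (Solutions Yield Rational Decisions).** *Let $\succ$ be a ranking and $S$ a set of arguments.*

*(a) $f_\succ(S)$ is stable in $S$.*

*(b) $f_\succ$ is reference independent at $S$, unless some pair $\big((i,\mu_i(S)),(j,\mu_j(S))\big)$ is a requirement that $\succ$ violates.*

*(c) If $\succ$ is a solution, then $f=f_\succ$ is rational and $\succ_f$ equals $\succ$.*

*Proof.* Write $K=f_\succ(S)=K_I(S)$.

(a) By (1), only the controls need checking.

In Case A, let $t_j\in I$. Another member of $I$ attacks the outputs of all wires $(i,j)$, by (A3). So $K$ does not attack $t_j$. By maximality and (A1), $I$ attacks all controls in $S\setminus I$.

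In Case B, $K$ does not attack $t_l$, by Proposition 5(b) and because $l$ is free. The control $t_l$ attacks all other controls in $S$.

In Case C, every type with a control in $S$ is vetoed. By Proposition 5(d), $K$ attacks all these controls.

(b) Assume that no such pair is a violated requirement, and let $K\subseteq T\subseteq S$. By (2), it suffices to show that $T$ selects the same set $I$. In Case A this holds because $I\subseteq T\subseteq S$. In Case C, Proposition 5(e) shows that all vetoes persist, so $T$ is also in Case C.

Consider Case B, with $I=\{t_l\}$. We have $K_I(T)=K$. Proposition 5(b), applied to both $S$ and $T$, shows that $l$ is free in $T$ and that $\mu_l(T)=\mu_l(S)$. So $T$ is in Case B. Let $j\neq l$ be free in $T$. By Proposition 5(c) and (4), it suffices to prove
$$(l,\mu_l(S))\succ(j,\mu_j(S)). \tag{5}$$

If $j$ is free in $S$, this follows from the choice of $l$. Otherwise some link $e$ vetoes $j$ in $S$ but not in $T$. By Proposition 5(e), $e=(l,j)$ and $\mathrm{threat}_e(S)$ meets every layer. By Proposition 5(d) and (a), $\mathrm{threat}_e(S)\subseteq\mathrm{own}_e(S)$.

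The letter layers now show that $\mu_l(S)$ has a letter at every position. The test layers show that $\mu_j(S)$ contains no nogood of $j$. So the left side of (5) has class at least 1, and the right side has class at most 1. This proves (5) unless both are items, say $(l,\alpha)$ and $(j,\beta)$.

In that case, the cell of $\mathrm{threat}_e(S)$ in letter layer $s$ must be $x_{e,s,\alpha_s}$. It is not in $\mathrm{Cut}_e(\beta)$, so $(\alpha_s,\beta_s)\in\rho_{e,s}$. The two items thus form a requirement, and (5) holds by assumption.

(c) Rationality follows from (a), (b) and Proposition 1. Let $S=S(\{(i,\alpha),(j,\beta)\})$. It contains all separators and no trigger, so all threats are empty. Also $\mu_i(S)=\alpha$ and $\mu_j(S)=\beta$. Case B therefore selects the higher item. ∎

A ranking always exists, since items can be ordered by their types. So $AF_{\mathcal O}$ is kernel-perfect whether or not $\mathcal O$ has a solution. Moreover, the proof of (a) works with *any* free type in Case B. For a fixed shape, a stable extension of any subframework can therefore be found in polynomial time.

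## 7 Ordering Systems and Periodic Formulas

We next express propositional constraints as ordering systems.

**Definition 8 (Periodic Formula).** The *shape* of a periodic formula consists of a finite set of *tracks* and a finite set of *families*. Each family $\gamma$ has a width $k_\gamma\ge2$ and, for each index $r$ modulo $k_\gamma$, a track $\tau_{\gamma,r}$ and a sign $\varepsilon_{\gamma,r}\in\{0,1\}$.

A formula of this shape and of *length* $n$ is given by nonnegative $n$-bit integers $u_\gamma$ and $d_{\gamma,r}$ with $u_\gamma+d_{\gamma,r}<2^n$. It has a Boolean variable $v(\tau,\pi)$ for each track $\tau$ and each $0\le\pi<2^n$. For each family $\gamma$ and each $0\le c\le u_\gamma$, it has the clause
$$\bigvee_r\ \big[\,v(\tau_{\gamma,r},\,c+d_{\gamma,r})=\varepsilon_{\gamma,r}\,\big].$$

We assume that every track occurs with both signs. This can be arranged by adding tautological families.

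Given a periodic formula $\Phi$, define an ordering system $\mathcal O_\Phi$ with these blocks:

- a left *variable block* $\{V_{\tau,0},V_{\tau,1}\}$ for each track $\tau$;
- a left *clause block* $\{P_{\gamma,r}: r \bmod k_\gamma\}$ for each family $\gamma$;
- a right *channel block* $\{U_{\gamma,r},D_{\gamma,r}\}$ for each $\gamma$ and $r$.

The items are $V_{\tau,\varepsilon}(\pi)$ for $0\le\pi<2^n$, and $P_{\gamma,r}(c)$, $U_{\gamma,r}(c)$, $D_{\gamma,r}(c)$ for $0\le c\le u_\gamma$. For each $\gamma,r,c$, write $\tau=\tau_{\gamma,r}$, $\varepsilon=\varepsilon_{\gamma,r}$ and $\pi=c+d_{\gamma,r}$. There are four requirements:
$$V_{\tau,\varepsilon}(\pi)\succ U_{\gamma,r}(c)\succ P_{\gamma,r}(c),\qquad
P_{\gamma,r+1}(c)\succ D_{\gamma,r}(c)\succ V_{\tau,1-\varepsilon}(\pi). \tag{6}$$
The links are the pairs of types that occur in these requirements.

**Proposition 7 (Encoding).** *This describes an ordering system of length $n$ whose shape depends only on the shape of $\Phi$. For a fixed shape, it can be constructed in polynomial time.*

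*Proof.*

1. Condition (O1) holds because every track occurs with both signs. For (O2), consider the middle type of two consecutive links. If it is a channel type, the ends lie in a variable block and a clause block. If it is $P_{\gamma,r}$, the ends are $U_{\gamma,r}$ and $D_{\gamma,r-1}$, which lie in different blocks as $k_\gamma\ge2$. If it is a variable type, the ends lie in channels of opposite signs.

2. Letters are bit vectors of length $2+\max_\gamma k_\gamma$, with unused entries zero. In the word of $V_{\tau,\varepsilon}(\pi)$, letter $s$ records bit $s$ of $\pi$. In the word of an item of family $\gamma$ with index $c$, letter $s$ records bit $s$ of $c$. It also records the carry into position $s$ in each of the additions $c+d_{\gamma,r}$ and in the addition $c+(2^n-1-u_\gamma)$.

   Nogoods on single letters and on consecutive letters enforce that unused entries and initial carries are zero, that later carries are correct, and that the last addition does not overflow. Thus each permitted index has exactly one word, and no other word is allowed.

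3. Bit $s$ of $c+d_{\gamma,r}$ is determined by $s$ and letter $s$. So equality of indices and the equation $\pi=c+d_{\gamma,r}$ can both be checked position by position. This defines the relations $\rho_{e,s}$. ∎

The *assignment of a ranking* sets $v(\tau,\pi)=1$ exactly if $V_{\tau,1}(\pi)\succ V_{\tau,0}(\pi)$.

**Proposition 8 (Rankings and Assignments).**

*(a) The assignment of every solution of $\mathcal O_\Phi$ satisfies $\Phi$.*

*(b) Let $v$ be any assignment, and select one literal in each clause. There is a ranking with assignment $v$ in which every violated requirement has a second item $U_{\gamma,r}(c)$ such that literal $r$ of clause $(\gamma,c)$ is selected and false.*

*In particular, the assignments of solutions are exactly the satisfying assignments.*

*Proof.* When one clause $(\gamma,c)$ is under discussion, we omit $\gamma$, $c$, $\tau$ and $\pi$.

(a) The items $P_r$ of a clause are linearly ordered. Let $P_r$ be the highest. By (6),
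$$U_r\succ P_r\succ P_{r+1}\succ D_r .$$
These four types are pairwise adjacent, so $U_r\succ D_r$. Again by (6),
$$V_\varepsilon\succ U_r\succ D_r\succ V_{1-\varepsilon}.$$
These types are also pairwise adjacent. So $V_\varepsilon\succ V_{1-\varepsilon}$, and literal $r$ is true.

(b) Let $r^*$ denote the selected literal of a clause. First order the items of each block linearly. Sort them by their index $\pi$ or $c$, and break ties as follows.

- In a variable block, put the item with the value given by $v$ on top.
- In a clause block, use $P_{r^*}\succ P_{r^*-1}\succ\dots\succ P_{r^*+1}$.
- In a channel block, put $U_r$ above $D_r$ exactly if $r=r^*$.

Next, merge the orders of each right block and each left block into a common linear order. Consider the channel block of $(\gamma,r)$.

1. To merge it with the clause block of $\gamma$, sort by $c$. For equal $c$, if $r=r^*$, put $U_r$ above and $D_r$ below all clause items. If $r\ne r^*$, then $P_{r+1}$ is immediately above $P_r$. Insert the channel items as $P_{r+1}\succ D_r\succ U_r\succ P_r$. Both requirements between the blocks hold.

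2. To merge it with the variable block of $\tau_{\gamma,r}$, sort by $\pi$, where channel items have $\pi=c+d_{\gamma,r}$. This respects their order by $c$. Where channel items and variable items tie, there are three cases.
   - If $r\ne r^*$, put $D_r$ above and $U_r$ below both variable items.
   - If $r=r^*$ and the literal is true, use $V_\varepsilon\succ U_r\succ D_r\succ V_{1-\varepsilon}$.
   - If $r=r^*$ and the literal is false, use $U_r\succ D_r\succ V_{1-\varepsilon}\succ V_\varepsilon$.

   Only the last case violates a requirement, namely $V_\varepsilon\succ U_r$.

3. To merge it with any other left block, put the whole channel block on top. There are no requirements between these blocks.

The merged orders agree within blocks. Any three pairwise adjacent types lie in the union of one left block and one right block. So the merged orders together define a ranking with the stated properties. ∎

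## 8 The Complexity of the Rational Man

**Theorem 1 (Representation).** *For every shape of periodic formulas there is a constant $C$ with the following property. From a formula $\Phi$ of that shape and of length $n$, one can compute in polynomial time a $C$-simple framework $AF_\Phi$ with between $n$ and $Cn$ arguments. Given also a variable $v(\tau,\pi)$, one can compute in polynomial time a set $S_{\tau,\pi}$ and an argument $a_\tau$. The satisfying assignments of $\Phi$ are exactly the assignments*
$$v(\tau,\pi)=1\iff a_\tau\in f(S_{\tau,\pi}),$$
*where $f$ ranges over the rational decision functions on $AF_\Phi$.*

*Proof.* Let $AF_\Phi$ be the framework of $\mathcal O_\Phi$. Let $S_{\tau,\pi}=S(\{V_{\tau,0}(\pi),V_{\tau,1}(\pi)\})$, and let $a_\tau$ be the control of $V_{\tau,1}$. The number of controls depends only on the shape, so the structural claims follow from Propositions 3, 6(a) and 7. By Propositions 4 and 6(c), the rankings $\succ_f$ are exactly the solutions. Proposition 8 completes the proof. ∎

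Appendix A gives the standard description of computation tables by periodic formulas (Proposition 9). We use it in the next three theorems. For a nonempty binary word $w$, let $m(w)$ be the integer with binary expansion $1w$. Time $2^{O(|w|)}$ is polynomial in $m(w)$.

### 8.1 Deciding Whether a Rational Man Exists

**Theorem 2 (NEXP-Completeness).** *Deciding whether a framework is rationally resolvable is NEXP-complete. For some constant $C$, it remains NEXP-hard on $C$-simple frameworks.*

*Proof.* For membership, guess the table of $f$ and check Definition 3. With $N$ arguments, this takes time $2^{O(N)}$.

By padding, there is a NEXP-complete language $L$ in nondeterministic time $2^{O(n)}$. Take a deterministic verifier that receives $m(w)$ in unary together with a certificate, and runs in time polynomial in $m(w)$. Proposition 9 gives, in time polynomial in $|w|$, a periodic formula of a fixed shape that is satisfiable exactly if $w\in L$. Apply Theorem 1. ∎

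**Corollary 1 (No Efficient Structural Criterion).** *No property of frameworks in NP or in coNP coincides with rational resolvability, even on the $C$-simple frameworks of Theorem 2. In particular, there is no family $\mathcal F$ of frameworks with membership in NP such that a framework is rationally resolvable exactly if none of its subframeworks lies in $\mathcal F$.*

*Proof.* Such a property in NP would give NEXP = NP. Such a property in coNP would give NP ⊆ NEXP ⊆ coNP, hence NP = coNP, and again NEXP = NP. Both contradict the nondeterministic time hierarchy theorem. Having no subframework in $\mathcal F$ is a property in coNP. ∎

This rules out every characterization that forbids cycles with some polynomial-time checkable condition on their lengths, chords or intersections.

### 8.2 Making Rational Decisions

Suppose now that a rational decision function is known to exist, and the agent only has to follow one.

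**Theorem 3 (Rational Decisions Need Exponential Time).** *There are constants $C$ and $\delta>0$ for which no deterministic algorithm $\mathcal A$ has the following property. On every rationally resolvable $C$-simple framework $AF$ with $N$ arguments, the map $S\mapsto\mathcal A(AF,S)$ is a rational decision function, and each value is computed in time $O(2^{\delta N})$.*

*Proof.* By the time hierarchy theorem, some language $L$ is decidable in deterministic time $2^{O(n)}$ but not in time $O(2^n)$. Apply Proposition 9, without the acceptance family, to a machine that decides $L$ from $m(w)$ and ignores its certificate. The resulting formula has length $O(|w|)$ and is satisfiable. One specified variable is true in all satisfying assignments if $w\in L$, and false in all of them otherwise.

Theorem 1 gives a rationally resolvable $C$-simple framework with at most $C'|w|$ arguments, for constants $C$ and $C'$. One call to $\mathcal A$ reveals the value of that variable. For $\delta=1/(2C')$, this decides $L$ in time $O(2^{|w|})$, a contradiction. ∎

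One could instead allow the agent unlimited preparation for a given framework, and ask only that the resulting policy be small. We use the easy witness theorem of Impagliazzo, Kabanets and Wigderson [11], in the form stated by Williams [21]:

> If NEXP ⊆ P/poly, then for every language in NEXP and every exponential-time verifier for it, each input in the language has an accepted witness whose bits are computed from their indices by a circuit of size polynomial in the input length.

**Theorem 4 (Small Rational Policies).** *The following are equivalent.*

1. *There is a polynomial $p$ such that every rationally resolvable framework with $N$ arguments has a rational decision function computed by a Boolean circuit of size at most $p(N)$.*
2. *NEXP ⊆ P/poly.*

*Proof.* Assume 2. Apply the easy witness theorem to the verifier from the membership part of Theorem 2. Its witness lists, for each pair $(S,a)$, whether $a\in f(S)$. Taking $N$ copies of the resulting circuit gives 1.

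Assume 1. Rational resolvability can then be decided in deterministic exponential time by trying all circuits of size at most $p(N)$. By Theorem 2, NEXP = EXP.

Let $L$ be decidable in deterministic time $2^{O(n)}$. Take a machine that, for $m=2^\ell$, leaves the characteristic string of $L\cap\{0,1\}^\ell$ in tape cells $2,\dots,m+1$. It can run in time polynomial in $m$. Proposition 9 and Theorem 1 give a rationally resolvable framework with $O(\ell)$ arguments. Given $w\in\{0,1\}^\ell$, we can compute in polynomial time a set $S$ and an argument $a$ such that, for every rational $f$, we have $w\in L$ exactly if $a\in f(S)$.

Composing this computation with the circuit from 1 shows that $L\in$ P/poly. By padding, EXP ⊆ P/poly, and 2 follows. ∎

### 8.3 Refuting Rationality

A single subframework witnesses a failure of kernel-perfectness. In the introductory example, reference independence at two subframeworks was already contradictory. In general, exponentially many are needed.

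**Theorem 5 (No Small Refutations).** *There are constants $C$ and $\delta>0$, and arbitrarily large $C$-simple frameworks, with the following properties. The framework is not rationally resolvable. Yet, if it has $N$ arguments, then for every family $\mathcal S$ of at most $2^{\delta N}$ sets of arguments, some decision function returns a stable extension on every subframework and is reference independent at every member of $\mathcal S$.*

*Proof.* For $n\ge2$, take the periodic formula with one track and the clauses
$$v(0)=1,\qquad [v(c)=0]\vee[v(c+1)=1]\quad(0\le c\le 2^n-2),\qquad v(2^n-1)=0 .$$
Write the unit clauses with a repeated literal, and call the middle family $\gamma$. The formula is unsatisfiable, so its framework is not rationally resolvable.

For $0\le c\le2^n-2$, consider the assignment with $v(\pi)=1$ exactly for $\pi\le c$. It falsifies only the clause $(\gamma,c)$. Select literal $0$ in this clause and a true literal in every other clause. Proposition 8(b) and Definition 7 give a decision function $f_c$. By Proposition 6, it always returns stable sets. It is reference independent at $S$ unless $\mu_{U_{\gamma,0}}(S)$ is the word of $U_{\gamma,0}(c)$.

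Each $S$ thus excludes at most one of the $2^n-1$ values of $c$. If $|\mathcal S|\le2^n-2$, some $f_c$ remains. Since $N\le Cn$, we may take $\delta=1/(2C)$. ∎

There are only $2^N$ subframeworks, so this bound is optimal up to the constant in the exponent.

## 9 Related Work: Consistency Principles and Their Complexity

The closest work is that of Kampik and Nieves [13], who introduced the principle and posed the question studied here. Kampik, Nieves and Gabbay [14] went on to study how reference independence and cautious monotony can be ensured in sequential decision-making. The *weak* reference independence of [13] concerns semantics with several extensions, and it is satisfied by naive and CF2 semantics. Cramer and van der Torre [4] study a related principle for such semantics, under which an argument attacked by all extensions may be deleted. Our results concern an agent that must commit to a single set, so they do not conflict with these positive results.

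Stable extensions are the kernels of digraph theory, up to the direction of the arcs. That theory provides many sufficient conditions for kernel-perfectness, beginning with Richardson's theorem [19]; see Langlois and Meunier [12] for a recent treatment. Kernel-perfectness lies in $\Pi_2^p$ by its definition. Theorem 2 shows how much harder the question becomes when the kernels must be chosen consistently.

In choice theory, Apesteguia and Ballester [2] and Demuynck [5] prove NP-completeness results for explaining given choices by several rationales. Maly [15] studies whether axioms for ranking sets can be jointly satisfied on a given family, and obtains NEXP-hardness when the family is described by a Boolean circuit. In our problem the input is an explicit digraph, and every subset of its vertices is a possible situation. Ill-formed situations therefore cannot be excluded by the encoding. Section 6.4 is needed to handle them.

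Some auxiliary ideas are borrowed. Periodically specified formulas and their hardness were studied by Marathe, Hunt, Rosenkrantz and Stearns [16]. Encoding the input as a length, so that the local rules stay fixed, follows Gottesman and Irani [10]. Obtaining hardness from linear orders that must agree on their overlaps is similar in spirit to simultaneous level planarity [1], and hardness from cyclic comparisons goes back at least to Galil and Megiddo [9]. To the best of our knowledge, the construction of Section 6 and Theorems 1 to 5 are new.

## 10 Conclusion and Future Work

An agent that makes conflict-free decisions and follows Dung's semantics on acyclic subframeworks can always be reference independent in the absence of odd cycles. Adding a bounded number of arguments to a bipartite framework already makes the existence of such an agent NEXP-complete. Sufficient conditions for economically rational argumentation can certainly be improved, but no efficiently checkable condition is both necessary and sufficient. Two questions remain open.

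- **The exact threshold.** We have not tried to minimize the number of arguments whose deletion removes all odd cycles. One such argument can prevent rationality, as $a$ does in the introductory example. We do not know whether one suffices for NEXP-hardness.
- **Agents with memory.** Theorem 3 concerns decisions that depend only on the framework and the current situation. An agent that only has to agree with its own earlier answers in a dialogue faces a different problem, whose complexity remains to be determined.

## Appendix A. Computation Tables as Periodic Formulas

This is the usual table method [18], with the rows written one after another.

Fix an integer $q\ge1$ and a deterministic one-tape machine $M$. Its inputs are the words $1^m\diamond y$, where $m\ge2$, the symbol $\diamond$ is a delimiter, and $y\in\{0,1\}^{m^q}$ is a certificate. Assume that $M$ halts in time polynomial in $m$ and never moves left of its first cell.

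Write configurations as strings in which the scanned cell also records the state. We may assume that the first symbol of a halting configuration is a fixed symbol $\mathsf{yes}$ or $\mathsf{no}$, and that halting configurations repeat. Choose $R=m^{q'}$, for a constant $q'$, so large that $M$ halts within $R-1$ steps and that the input and all visited cells lie among the first $R-2$ cells. The *table* of a computation is
$$\#\,C_0\,\#\,C_1\cdots\#\,C_{R-1}\,\#,$$
where $C_t$ is the configuration at time $t$, padded to length $R-1$. Its positions are $0,\dots,R^2$.

**Proposition 9 (Tables).** *There are periodic formulas $\Phi_m$ of a fixed shape and of length $O(\log m)$, computable in time polynomial in $\log m$, with one track for each table symbol and the following property. On positions $0,\dots,R^2$, their satisfying assignments are exactly the encodings of the tables of $M$ on inputs $1^m\diamond y$, where $v(\tau,\pi)=1$ means that position $\pi$ carries $\tau$. One additional acceptance family restricts the tables to accepting ones.*

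*Proof.* There is a function $\Delta$, depending only on $M$, that determines the symbol at position $\pi+R$ from those at $\pi-1,\pi,\pi+1$, for $1\le\pi\le R^2-R$. It returns $\#$ if the middle symbol is $\#$. Take $n=\lceil\log_2(R^2+1)\rceil$ and the following families, repeating the literal in unit clauses.

1. One family says that each position from $0$ to $R^2$ carries a symbol. For each pair of distinct symbols, one family says that no such position carries both.
2. Positions $0,\dots,R$ split into seven nonempty intervals: the first $\#$, the scanned first $1$, the other ones, the delimiter, the certificate, the blanks, and the second $\#$. One family for each interval prescribes its symbol. On the certificate it allows both bits.
3. For each triple $(\tau_1,\tau_2,\tau_3)$ of symbols, one family has the clauses
$$[v(\tau_1,c)=0]\vee[v(\tau_2,c+1)=0]\vee[v(\tau_3,c+2)=0]\vee[v(\Delta(\tau_1,\tau_2,\tau_3),c+1+R)=1]$$
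for $0\le c\le R^2-R-1$.

Every table satisfies these clauses. Conversely, the families in steps 1 and 2 fix an initial configuration. Those in step 3 then determine all later positions by induction. The acceptance family consists of the single clause $v(\mathsf{yes},R(R-1)+1)=1$. Only the length, the bounds and the offsets depend on $m$. ∎
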